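# THE SPREAD OF LOCAL MINIMIZERS IN NONCONCAVE PENALIZED MEDIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Limit theorems for nonconcave penalized M-estimators describe one local minimizer, whereas an algorithm may return another. We determine how far apart the local minimizers can be for the least absolute deviation loss with $p$ parameters and $n$ observations. We consider those whose fitted values are uniformly close to the true ones. The errors are i.i.d. with a positive continuous density at the median, and the concavity of the penalty is at most a fixed fraction of the curvature of the expected loss. If $p\log^3n/n\to0$, then for every well-conditioned design with leverages $O(p/n)$ these minimizers lie within $O_P(p/n)$ of one another. This order is attained, with probability bounded away from zero, for standard normal covariates and errors, the SCAD penalty, suitable coefficients on its concave part, and $n^c\le p=o(n^{2/3})$. Hence the condition $p^2/n\to0$ of Li, Peng and Zhu (2011) makes the choice of minimizer irrelevant, and for this purpose it is sharp. In a one-way layout with the same errors, penalty and coefficients, and $p/\sqrt n\to\vartheta$, a standardized contrast of the estimate computed by their algorithm has a normal limit with an explicit mean, about $1.11\vartheta$ for the usual SCAD constant. A second example, with $p^2/n\to\infty$, meets all their conditions on the penalty, yet their normal limit cannot hold for every consistent local minimizer.

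*Key words and phrases:* Diverging dimension, least absolute deviation, local minimizer, local quadratic approximation, lower bound, SCAD.

## 1. Introduction

Regression data often combine many predictors with responses that are heavy-tailed or contaminated. A common remedy pairs a robust loss with a nonconcave penalty such as SCAD (Fan and Li (2001)). Following the likelihood theory of Fan and Peng (2004), Li, Peng and Zhu (2011), hereafter LPZ, studied such estimators when the dimension $p$ grows with the sample size $n$. They stated an oracle property under $p^2/n\to0$, computed the estimators by local quadratic approximation (LQA), and found the least absolute deviation (LAD) loss especially effective. Their argument locates one local minimizer near the truth. We ask how far their conclusion extends to the other local minimizers, and to the one that is actually computed.

For differentiable losses much is known. Loh and Wainwright (2015) bounded the error of every stationary point, and Loh (2017) gave conditions under which the stationary point near the truth is unique. For quantile losses, Wang, Wu and Li (2012) showed that the oracle estimator is a local minimizer, and Fan, Xue and Zou (2014) showed how to compute it. Both need the nonzero coefficients to lie where the penalty is flat. Tan, Wang and Zhou (2022) smoothed the loss instead.

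Without smoothing or a signal condition, the available tools are coarse. Uniform convergence of subdifferentials (Ruan (2024)) works at the scale $(p/n)^{1/2}$. Uniform linearization of the score, as in He and Shao (2000), leaves a remainder of order $(p/n)^{3/4}$ for well-spread designs. Both rates carry logarithms, and the second is $o(n^{-1/2})$ only if $p^3/n\to0$. Nor can one appeal to the expected objective: Wang, Díaz and Jiang (2026) showed that for nonsmooth losses a benign population landscape need not pass to the sample.

We show that the correct scale is $p/n$. For well-conditioned designs with balanced leverages and moderately concave penalties, the local minimizers near the truth form a set of diameter $O_P(p/n)$. There is no logarithmic factor and no assumption on the coefficients. We prove a matching lower bound, with probability bounded away from zero, for normal covariates and coefficients on the concave part of SCAD. In a one-way layout with such coefficients we find the exact effect on inference. LQA stops at the largest local minimizer, and a standardized contrast is shifted by an explicit multiple of $p/\sqrt n$.

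Biases at the scale $p^2\asymp n$ are known to arise from skewness (Huber (1973); Mammen (1989)) and, in panel quantile regression, from heteroscedasticity (Chiang and Wu (2026)). The shift found here has a different source. The errors are i.i.d. normal, and the sign of the shift depends on which local minimizer is chosen.

Section 2 gives the upper bound and Section 3 the lower bound for normal covariates. Section 4 treats the algorithm and the penalty conditions of LPZ. Section 5 lists what remains open. Proofs are in the Appendix.

## 2. Nonconcave Penalized Median Regression

### 2.1. The estimator

Let $y_i=x_i^T\beta_0+e_i$, $1\le i\le n$, where the $n\times p$ design matrix $X$ has full rank. Put $S_n=X^TX$ and $h=\max_i x_i^TS_n^{-1}x_i$. The objective is

$$Q(\beta)=\sum_{i=1}^n|y_i-x_i^T\beta|+n\,\mathrm{pen}(\beta),\tag{2.1}$$

with a finite, nonrandom penalty. The main example is $\mathrm{pen}(\beta)=\sum_jp_\lambda(|\beta_j|)$ with the SCAD function

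$$p_\lambda'(t)=\min\{\lambda,\ b(a\lambda-t)_+\},\qquad b=\frac1{a-1},\quad a>2.$$

For a small fixed $\eta>0$, let

$$\mathcal B=\{\beta:\max_i|x_i^T(\beta-\beta_0)|\le\eta\},$$

and let $\mathcal M_n$ be the set of local minimizers of $Q$ that lie in $\mathcal B$.

### 2.2. Asymptotic properties

We use the following conditions.

(A1) The $e_i$ are i.i.d. with distribution function $F$, and $F(0)=1/2$. Near 0 there is a density $f$, continuous at 0, and $\gamma=2f(0)>0$.

(A2) For a fixed $\kappa\in[0,1)$, the function $n\,\mathrm{pen}(\beta)+\frac12\kappa\gamma\,\beta^TS_n\beta$ is convex.

(A3) $h\log^3n\to0$.

Condition (A2) makes the population objective strongly convex on $\mathcal B$ when $\eta$ is small. For SCAD it holds if $b$ is at most $\kappa\gamma$ times the smallest eigenvalue of $S_n/n$.

The leverages sum to $p$, so $h\ge p/n$. We call the design *balanced* if $h=O(p/n)$. This replaces the leverage condition (C5) of LPZ which, read literally, keeps the number of nonzero coefficients bounded.

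**Theorem 1.** *Assume* (A1)–(A3). *There are $\eta_0,C>0$, depending only on $F$ and $\kappa$, with the following property. For $\eta\le\eta_0$, any fixed $A>0$, all large $n$ and all $z\ge1$, with probability at least $1-2e^{-z}-n^{-A}$,*

$$\|S_n^{1/2}(\beta-\beta')\|\le C(\sqrt n\,h+z\sqrt h)\quad\text{for all }\beta,\beta'\in\mathcal M_n.\tag{2.2}$$

*In particular, if the design is balanced and the eigenvalues of $S_n/n$ are bounded away from zero, then $\mathcal M_n$ has diameter $O_P(p/n)$.*

The coefficients may be zero, small, or at a knot of the penalty.

Now suppose that (A1) and (A2) hold, the design is balanced, the eigenvalues of $S_n/n$ are bounded away from zero and infinity, and $p^2/n\to0$. Any root-$(n/p)$ consistent local minimizer satisfies $\max_i|x_i^T(\hat\beta-\beta_0)|=O_P(\sqrt{hp})=o_P(1)$, so it lies in $\mathcal M_n$ with probability tending to one. By (2.2), any two such estimators differ by $o_P(n^{-1/2})$ in Euclidean norm. A normal limit for contrasts of one of them therefore holds for all of them.

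## 3. A Lower Bound for Normal Covariates

The next two theorems share the following setting.

(B) The errors are i.i.d. $N(0,1)$, so $\gamma=\sqrt{2/\pi}$. The penalty is SCAD with fixed $a$ such that $\kappa=b/\gamma<1$, and $\sqrt{n/p}\,\lambda\to\infty$. For some $c_0>0$, $n^{c_0}\le p\le n^{1-c_0}$. Every coefficient is $\beta_{0j}=a\lambda-\ell$, where $\ell=n^{-1/2}\log n$.

The usual choice $a=3.7$ gives $\kappa\approx0.464$. The coefficients lie just inside the concave part of the penalty. The normal limit (2.19) of LPZ contains terms for the slope and curvature of the penalty at $\beta_0$, and their conditions (C7) and (C8) require these to be $O(n^{-1/2})$ and $o(1)$. Setting (B) relaxes both requirements. Section 4.2 restores them.

**Theorem 2.** *Assume* (B) *and $p=o(n^{2/3})$. Let the $x_i$ be i.i.d. $N(0,I_p)$ and independent of the errors. There is $c>0$ such that, for all large $n$,*

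$$P(\operatorname{diam}\mathcal M_n\ge c\,p/n)\ge c.$$

By Theorem 1, applied conditionally on the design, the diameter is thus $O_P(p/n)$ but not $o_P(p/n)$. The result concerns the observed sample, and a large expected number of local minimizers would not imply it.

The idea of the proof is as follows. For convex quantile regression, the degrees of freedom equal the expected number of interpolated observations (Li and Zhu (2008)). Here the degrees of freedom are about $p/(1-\kappa)$, while at most $p$ observations are interpolated. The excess comes from jumps between local minimizers, much as in best subset selection (Tibshirani (2015)). We use a leave-one-out argument, a device applied to robust regression by El Karoui et al. (2013). It shows that jumps of length $o(p/n)$ would leave more nearly zero residuals than a local minimizer can have.

## 4. Consequences for Computation and Inference

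In this section the design is a one-way layout. Thus $n=mp$ with $m$ odd, and each coordinate vector, multiplied by $\sqrt p$, occurs $m$ times among the $x_i$. Then $S_n=nI_p$ and $h=p/n$.

### 4.1. Local quadratic approximation

The algorithm (4.2) of LPZ starts at the unpenalized estimate and iterates

$$\beta^{(k+1)}=\arg\min_\beta\Big\{\sum_i|y_i-x_i^T\beta|+n\sum_j\frac{p_\lambda'(|\beta_j^{(k)}|)}{2|\beta_j^{(k)}|}\beta_j^2\Big\}.\tag{4.1}$$

Under (B), the statistic in their (2.19), for the contrast $p^{-1/2}\mathbf 1$, is

$$T(\beta)=(\gamma-b)\sqrt{n/p}\;\mathbf 1^T(\beta-\beta^*),\qquad\beta^*=\beta_0-\frac{b\ell}{\gamma-b}\mathbf 1.$$

Its nominal limit is $N(0,1)$. Let $\chi$ be the positive root of $\kappa\chi=1-e^{-\chi}$.

**Theorem 3.** *Assume* (B) *and the one-way layout, and take $\eta$ with $2f(\eta)>b$.*

(i) *With probability tending to one, $\mathcal M_n$ has a coordinatewise largest element $\hat\beta^+$ and a coordinatewise smallest element $\hat\beta^-$, and the iteration* (4.1) *converges to $\hat\beta^+$.*

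(ii) *There is a sequence $Z_n\xrightarrow{L}N(0,1)$ such that*

$$T(\hat\beta^\pm)=Z_n\pm\Big\{\frac2\chi+o_P(1)\Big\}\frac p{\sqrt n}+o_P(1).\tag{4.2}$$

*In particular, $T(\hat\beta^+)\xrightarrow{L}N(0,1)$ if and only if $p^2/n\to0$.*

The iterates stay above $\lambda$, so a deletion cutoff of order $n^{-1/2}$ has no effect. For $a=3.7$ we have $\chi\approx1.80$, and the shift is about $1.11\,p/\sqrt n$. When $p\sim\sqrt n$, the nominal 95% event $|T(\hat\beta^+)|\le1.96$ has limiting probability about 0.80.

### 4.2. Penalties with vanishing curvature

The same obstruction occurs when the curvature at the true coefficients tends to zero. Replace SCAD by the penalty with derivative

$$\tilde p_\lambda'(t)=p_\lambda'(t)+b_n(2a\lambda-t)_+,\tag{4.3}$$

and take $\beta_{0j}=2a\lambda-n^{-1/2}$ for every $j$.

**Theorem 4.** *Consider* (4.3) *in the one-way layout with $N(0,1)$ errors. Suppose that $\liminf p^2/n>0$, $p\le n^{1-c_0}$, $\sqrt{n/p}\,\lambda\to\infty$, $b_n\le1/6$ and $b_n\sqrt m\to\infty$. There are $c>0$ and two root-$(n/p)$ consistent estimators $\hat\beta',\hat\beta''$ that, with probability tending to one, are local minimizers of $Q$ and satisfy*

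$$\sqrt{n/p}\;\mathbf 1^T(\hat\beta''-\hat\beta')\ge c\,b_n\,p/\sqrt n.$$

At the true coefficients, (4.3) has slope $b_nn^{-1/2}$ and curvature $-b_n$. Its slope at $0+$ is at least $\lambda$, and it is constant beyond $2a\lambda$. When $b_n\to0$ it therefore meets all the penalty conditions (C6)–(C9) of LPZ. Their (C1)–(C4) also hold, the last with $u=p^{-1/2}\mathbf 1$, and the design is balanced.

If $p^2/n\to\infty$, however slowly, we can choose $b_n\to0$ with $b_np/\sqrt n\to\infty$ and $b_n\sqrt m\to\infty$. Their normal limit then fails for at least one of $\hat\beta'$ and $\hat\beta''$.

## 5. Concluding Remarks

Over balanced, well-conditioned designs and penalties satisfying (A2), $p^2/n\to0$ is the sharp condition for all nearby local minimizers of penalized LAD to be asymptotically equivalent. Beyond it, a limit theorem must specify the minimizer or assume more, for example that the nonzero coefficients lie where the penalty is flat.

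We have not treated other losses, data-dependent $\lambda$, or minimizers outside $\mathcal B$. Theorem 2 concerns Euclidean distance, and its probability is only bounded away from zero. Whether a fixed contrast can vary by order $p/n$ under normal covariates remains open.

## Appendix

Let $V$ be the column space of $X$. For $v\in V$ we have $\|v\|_\infty\le\sqrt h\|v\|$, and the coordinates of a standard normal vector in $V$ have variance at most $h$. The constants $c,C$ may change from line to line. For the chaining, dual Sudakov and contraction inequalities, see Ledoux and Talagrand (1991).

**Lemma 1.** *Assume* (A1) *and* (A3), *and let $\epsilon>0$. For small $\eta$, any fixed $A$ and large $n$, with probability at least $1-n^{-A}$,*

$$Y(v):=\sum_i1\{|e_i|>2\eta\}(\operatorname{sgn}(e_i)v_i)_+^2\ge(\tfrac12-\epsilon)\|v\|^2\quad\text{for all }v\in V.$$

**Proof.** For small $\eta$, $EY(v)\ge\frac12(1-\epsilon)\|v\|^2$. Let $v,w$ lie in the unit ball of $V$. The $i$th term of $Y(v)-Y(w)$ is bounded by $|v_i-w_i|(|v_i|+|w_i|)$, and the squares of these bounds sum to at most $4\|v-w\|_\infty^2$. By Hoeffding's inequality, $Y-EY$ has sub-Gaussian increments for $\|\cdot\|_\infty$.

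In this norm the ball has radius at most $\sqrt h$. By the dual Sudakov and volume bounds, its metric entropy at scale $u\le\sqrt h$ is at most $\min\{Chu^{-2}\log n,\ p\log(3\sqrt h/u)\}$. Split Dudley's integral at $\sqrt h/n$. This gives $\sup|Y-EY|\le C_A\sqrt h\log^{3/2}n=o(1)$ with probability at least $1-n^{-A}$. ∎

The next lemma is what avoids a logarithm in (2.2). It applies the Gaussian smoothing method of Audibert and Catoni (2011) separately at each scale.

**Lemma 2.** *Let $U_i$ be i.i.d. uniform on $(0,1)$, fix $s_i\in\{-1,0,1\}$, and write $t_i=(s_iv_i)_+$. For $\epsilon>0$ and $z\ge1$, with probability at least $1-e^{-z}$, every $v\in V$ with $\|v\|_\infty\le1$ satisfies*

$$\sum_it_i1\{U_i<t_i\}\ge\sum_it_i^2-\epsilon\|v\|^2-C_\epsilon(nh^2+hz^2).$$

**Proof.** Fix $\alpha\in(0,1)$ and $K\ge1$, and put $\tau_j=K(1+\alpha)^jh$. For $j\ge1$ with $\tau_j\le1$, let

$$\xi_{ij}=\tau_j1\{U_i<\tau_j\}-\tau_{j-1}1\{U_i<\tau_{j-1}\}\in[0,\tau_j],\qquad m_j=E\xi_{ij}=\tau_j^2-\tau_{j-1}^2.$$

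By telescoping, $t_i1\{U_i<t_i\}\ge\sum_j1\{t_i\ge\tau_j\}\xi_{ij}$.

Let $Z$ be standard normal in $V$. Put $\sigma_j^2=\tau_j^{3/2}h^{-1/2}$ and $\omega_j=\exp(-\frac12\alpha^2\sqrt{\tau_j/h})$. The normal tail bound gives

$$1\{t_i\ge\tau_{j+2}\}-\omega_j\le P_Z\{s_i(v_i+\sigma_jZ_i)\ge\tau_{j+1}\}\le1\{t_i\ge\tau_j\}+\omega_j.\tag{A.1}$$

Define

$$H_j(w)=\frac\alpha{\tau_j}\sum_i1\{s_iw_i\ge\tau_{j+1}\}\{(1-\alpha)m_j-\xi_{ij}\}.$$

Since $e^{-u}\le1-(1-\alpha)u$ on $[0,\alpha]$, we have $Ee^{H_j(w)}\le1$. By Markov's inequality, $\log E_Ze^{H_j(\sigma_jZ)}\le z+j$ for all $j$, except with probability at most $0.6e^{-z}$. The Donsker–Varadhan inequality then gives, for all $v\in V$,

$$E_ZH_j(v+\sigma_jZ)\le\frac{\|v\|^2}{2\sigma_j^2}+z+j.$$

Combining this with (A.1),

$$\sum_i1\{t_i\ge\tau_j\}\xi_{ij}\ge(1-\alpha)m_j\sum_i1\{t_i\ge\tau_{j+2}\}-\omega_j\sum_i(m_j+\xi_{ij})-\frac{\tau_j}\alpha\Big(\frac{\|v\|^2}{2\sigma_j^2}+z+j\Big).$$

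Sum over those $j$ with $\tau_j\le\|v\|_\infty$, and consider the three terms on the right.

- The first terms total at least $(1-\alpha)(1+\alpha)^{-6}\sum_it_i^2-K^2nh^2$.
- The i.i.d. variables $\sum_j\omega_j\xi_{ij}$ are at most $Ch$ and have mean at most $Ch^2$. By Bernstein's inequality, the second terms total at most $C(nh^2+hz)$, except with probability at most $0.4e^{-z}$.
- Since $\tau_j^2\le h\|v\|^2$ in this range, the third terms total at most

$$\frac{\|v\|^2}\alpha\sum_j\Big(\frac12\sqrt{\frac h{\tau_j}}+\frac{jh}{\tau_j}\Big)+C_\alpha z\sqrt h\|v\|\le C_\alpha K^{-1/2}\|v\|^2+C_\alpha z\sqrt h\|v\|.$$

Choose $\alpha$ small and then $K$ large, and apply Young's inequality to the last product. ∎

**Proof of Theorem 1.** Choose $\epsilon$ small enough that $(1-\epsilon)(1-4\epsilon)>\kappa$, and put $\gamma'=(1-\epsilon)\gamma$. Choose $\eta_0$ so that Lemma 1 applies and

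$$P\{|e_1-d|<t\mid s(e_1-d)>0\}\ge\gamma't\qquad(|d|\le\eta_0,\ 0\le t\le2\eta_0,\ s=\pm1).\tag{A.2}$$

It suffices to treat $\eta=\eta_0$.

Let $0<\zeta<\min(\eta,h)$. On the compact convex set $\mathcal B$, $Q$ has a nonrandom Lipschitz constant. Hence there is a finite nonrandom set $\mathcal G\subset\mathcal B$ with $\min_{\mathcal G}Q\le\min_{\mathcal B}Q+\zeta^2$. Let $\hat g$ be the first minimizer of $Q$ in a fixed ordering of $\mathcal G$.

For $g\in\mathcal G$, put $r_i=y_i-x_i^Tg$, $s_i=\operatorname{sgn}(r_i)1\{|r_i|>\zeta\}$ and $t_i=(s_iv_i)_+$. Let $E_g$ be the event that

$$\sum_it_i1\{|r_i|<t_i\}\ge\gamma'\Big(\sum_it_i^2-\epsilon\|v\|^2\Big)-C(nh^2+hz^2)\tag{A.3}$$

fails for some $v\in V$ with $\|v\|_\infty\le2\eta$.

Condition on $(s_i)$ and on those $r_i$ with $s_i=0$. The remaining $|r_i|$ are independent. Their joint law is the law given their signs, conditioned further on all of them exceeding $\zeta$. That further event has probability at least $1/2$ if $\zeta$ is small enough. By (A.2), quantile coupling, and Lemma 2 applied to $\gamma'v$, the conditional probability of $E_g$ is at most $2e^{-z}$.

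The event $E_g$ is increasing in these $|r_i|$. For $s_i\ne0$ and any $d$,

$$|r_i-d|-|r_i|=-s_id+2(s_id-|r_i|)_+,\tag{A.4}$$

which is nonincreasing in $|r_i|$. So the event $\{\hat g=g\}$ is decreasing. For independent variables, an increasing and a decreasing event are nonpositively correlated (Harris (1960)). Thus $P(E_g,\hat g=g)\le2e^{-z}P(\hat g=g)$. Summing over $g$, (A.3) holds at $g=\hat g$ with probability at least $1-2e^{-z}$.

Take $\beta\in\mathcal M_n$ and $v=X(\beta-\hat g)$, with $r_i$ and $s_i$ evaluated at $\hat g$. By (A2) and (A.4),

$$\phi(u)=Q(\hat g+u(\beta-\hat g))-2\sum_i(ut_i-|r_i|)_++\tfrac12\kappa\gamma u^2\|v\|^2$$

is convex on $[0,1]$. At $u_0=\zeta/(2\eta)$ the sum vanishes, so $\phi(u_0)-\phi(0)\ge-\zeta^2$. Convexity gives $\phi'(1-)\ge-2\eta\zeta$. The first term of $\phi$ has a nonpositive left derivative at 1, because $\beta$ is a local minimizer. Therefore

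$$2\sum_it_i1\{|r_i|<t_i\}\le\kappa\gamma\|v\|^2+2\eta\zeta.$$

If $|e_i|>2\eta$ then $s_i=\operatorname{sgn}(e_i)$, so Lemma 1 gives $\sum_it_i^2\ge(\frac12-\epsilon)\|v\|^2$. With (A.3), this yields

$$\{(1-\epsilon)(1-4\epsilon)-\kappa\}\gamma\|v\|^2\le C(nh^2+hz^2).$$

The triangle inequality gives (2.2). ∎

**Proof of Theorem 2.** Put $\nu=p/n$, $\eta_n=\sqrt\nu\log^2n$, $g_0=b\ell\mathbf 1$, $\delta^*=-g_0/(\gamma-b)$ and $R=3/(\gamma-b)$. Let

$$\Omega=\{\delta:\|\delta-\delta^*\|\le R\sqrt\nu\}.$$

On $\Omega$ we have $\|\delta\|\le C\eta_n/\log n$.

Call an event *negligible* if its probability is $O(n^{-A})$ for every $A$. Such events do not affect the asymptotics of the expectations in Steps 1, 3 and 6, since the variables involved have polynomially bounded second moments.

Call observation $i$ *near* if $|e_i|\le\eta_n$, and *far* otherwise. On $\Omega$ define

$$q(\delta)=\sum_{\rm near}(|e_i-x_i^T\delta|-|e_i|)-G^T\delta+ng_0^T\delta-\frac{nb}2\|\delta\|^2,\qquad G=\sum_{\rm far}\operatorname{sgn}(e_i)x_i.$$

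Given the errors and the near covariates, $G\sim N(0,n'I)$, where $n'$ is the number of far observations. The event $n'<n/2$ is negligible. For $n'\ge1$ the minimizer $\hat\delta$ of $q$ is almost surely unique, because $\min q$ is concave in $G$ and hence differentiable almost everywhere. We work with $q$ and return to $Q$ in Step 7.

*Step 1: localization.* Let $\xi=\sum_i\operatorname{sgn}(e_i)x_i$. By (A.4), the first two terms of $q$ equal $-\xi^T\delta+B(\delta)$, where

$$B(\delta)=2\sum_{\rm near}(\operatorname{sgn}(e_i)x_i^T\delta-|e_i|)_+.$$

Integration gives $EB(\delta)=\frac12n\gamma\|\delta\|^2+O(n\eta_n^4)$ on $\Omega$, and $n\eta_n^4=o(p)$. By symmetrization and contraction, each $L^k$ norm of $\sup_\Omega|B-EB|$ is at most

$$C_k\eta_n\sqrt{n\eta_np}=C_k\,p\,\nu^{1/4}\log^3n.$$

So, off a negligible event, this supremum is $o(p)$ and $\|\xi\|\le2\sqrt{np}$. Comparison with the limiting quadratic shows that $\hat\delta$ is then interior, with

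$$\hat\delta=\delta^*+\frac\xi{n(\gamma-b)}+o(\sqrt\nu).$$

Consequently,

$$E\xi^T\hat\delta=\frac{p+o(p)}{\gamma-b}.\tag{A.5}$$

*Step 2: removing one observation.* Write $(x,e)=(x_1,e_1)$, and let $q^\circ$ be $q$ without this observation. Let $v^\pm$ minimize $q^\pm(\delta)=q^\circ(\delta)\mp x^T\delta$, and put $t^\pm=x^Tv^\pm$. As functions of $x^T\delta$, $q-q^+$ is nondecreasing and $q-q^-$ is nonincreasing. Hence

$$t^-\le x^T\hat\delta\le t^+.\tag{A.6}$$

If $|e|\le\eta_n$ then, up to a constant,

$$q(\delta)=q^+(\delta)+2(x^T\delta-e)_+.\tag{A.7}$$

Let $P^\circ$ be the law under which $(q^+,x,e)$ is distributed as $(q^\circ,x,e)$. Under $P^\circ$ the three components are independent, and we define $q$ by (A.7). The two laws differ only by the shift $G\mapsto G+x$. The likelihood ratio $\exp\{(x^TG-\|x\|^2/2)/n'\}$ lies in $[1/2,2]$ off an event negligible under both laws. So for events determined by $(q^+,x,e)$,

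$$P\le2P^\circ\quad\text{and}\quad P^\circ\le2P,\quad\text{up to negligible terms.}\tag{A.8}$$

Under $P^\circ$, $t^+$ is conditionally centered normal with standard deviation at most $C\eta_n/\log n$. The same argument applies to $t^-$. By (A.6), (A.8) and exchangeability, off a negligible event,

$$|t^\pm|<\eta_n,\qquad\max_i|x_i^T\hat\delta|<\eta_n.\tag{A.9}$$

*Step 3: switches between local minimizers.* The error $e$ is independent of $t^\pm$. By (A.5), (A.6) and (A.9),

$$P(t^-<e<t^+)=\frac{\gamma+o(1)}2E(t^+-t^-)\ge\{\gamma+o(1)\}E\{\operatorname{sgn}(e)x^T\hat\delta\}=\frac{1+o(1)}{1-\kappa}\,\nu.$$

Let $r=e-x^T\hat\delta$. Almost surely at most $p$ residuals vanish at any point, so $P(r=0)\le\nu$. The symmetry $(x,e)\mapsto(-x,-e)$ then shows that, for large $n$,

$$P(|e|\le\eta_n,\ e<t^+,\ r>0)\ge\kappa\nu/3.$$

On this event $\hat\delta$ is a local minimizer of $q^+$, by (A.7).

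We next bound $\|\hat\delta-v^+\|$ on this event. Replace $e_1$ by an independent error conditioned to exceed $\eta_n$; the conditioning event has probability at least $1/3$. For the new data, $q^+$ plays the role of $q$. By Step 1 and (A.9) for both data sets, off a negligible event $\hat\delta$ and $v^+$ are local minimizers of

$$\sum_i|e_i-x_i^T\delta|+ng_0^T\delta-\frac{nb}2\|\delta\|^2$$

for the new data, and both satisfy $\|X\delta\|_\infty<\eta_n$. Also $h\le3\nu$ and $\|S_n/n-I\|=o(1)$ off a negligible event. Apply Theorem 1 given $X$, with $z=\sqrt p$ and with $(1+\kappa)/2$ in place of $\kappa$. It gives $\|\hat\delta-v^+\|\le C_0\nu$ off a negligible event.

By (A.8), the event

$$\mathcal A=\{|e|\le\eta_n,\ e<t^+,\ r>0,\ \hat\delta\text{ interior},\ \|\hat\delta-v^+\|\le C_0\nu\}$$

therefore satisfies

$$P^\circ(\mathcal A)\ge\kappa\nu/7.\tag{A.10}$$

*Step 4: small residuals.* Let $N(s)$ be the number of near observations with $0<|e_i-x_i^T\hat\delta|\le s\nu$. We claim that, for $s,k>0$,

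$$P\{N(s)\ge kp,\ \hat\delta\text{ interior}\}\le C^p(Cs/k)^{kp}.\tag{A.11}$$

The function $q$ is strictly concave on each positive-dimensional face of the arrangement of near hyperplanes $\{x_i^T\delta=e_i\}$. So an interior local minimizer is a vertex $v$. It is also *stationary*, meaning that $G-ng_0+nbv\in\partial L_0(v)$, where $L_0$ is the first sum in $q$.

The convex sets $\partial L_0(v)$ have disjoint interiors. For $v\in\Omega$, the vectors $nbv$ lie in a fixed ball of radius $bR\sqrt{np}$. Let $\varphi_{n'}$ be the density of $G$. Given the errors and near covariates, with $n'\ge n/2$, the expected number of stationary vertices in $\Omega$ is thus at most

$$\int\sup_{\|d\|\le bR\sqrt{np}}\varphi_{n'}(w-d)\,dw\le C^p.$$

Here we used $\|w-d\|^2\ge\|w\|^2/2-\|d\|^2$. The event $n'<n/2$ contributes at most $4^n\eta_n^{n/2}\le1$ to the unconditional expectation.

Now fix $p$ indices, and condition on $X$ and on their errors. These determine a point $v$. Its stationarity depends on the other errors only through $\operatorname{sgn}(e_i-x_i^Tv)$ for near $i$ and $\operatorname{sgn}(e_i)$ for far $i$. Each value of each such sign has probability at least $1/3$. Given the signs, the events $|e_i-x_i^Tv|\le s\nu$ are independent and have probability at most $3s\nu$. Chernoff's bound and a sum over index sets prove (A.11).

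Two consequences follow. First, $\limsup_nEN(s)/p\to0$ as $s\to0$. Second, for each $s$ there is $k(s)$ such that $N(s)>k(s)p$ is negligible.

*Step 5: response to a random tilt.* With an independent $Z\sim N(0,I)$, define

$$\Lambda(q)=E_Z\max_\Omega\{16Z^T\delta-q(\delta)\}+\min_\Omega q\ \ge0.$$

Fix the errors and near covariates, and put $\Psi(G)=-\min q-G^T\delta^*$. This function is $R\sqrt\nu$-Lipschitz. Therefore

$$E\Lambda(q)=E\{\Psi(\sqrt{n'+256}\,Z)-\Psi(\sqrt{n'}\,Z)\}\le C\nu.\tag{A.12}$$

The same bound holds for $q^\circ$.

*Step 6: the switches are long.* Work under $P^\circ$ and condition on $q^+$. List $v^+$ and the interior local minimizers of $q^+$ within $C_0\nu$ of it as $v^+-\Delta_j$, with $\Delta_0=0$. Order this finite list by increasing excess $\mathcal E_j=q^+(v^+-\Delta_j)-q^+(v^+)$. Put $D=\max_j\|\Delta_j\|\le C_0\nu$. Our aim is to show that $E^\circ D\ge c\nu$.

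For $u>0$, let $J(u)$ be the first $j$ with $x^T\Delta_j>u$. Put $W_u=x^T\Delta_{J(u)}-u$, and $W_u=0$ if there is no such $j$. We claim that

$$P_x(W_u>s)\le4D/s.\tag{A.13}$$

We may assume $s\ge4D$. The variables $M_j=\max_{l\le j}x^T\Delta_l$ satisfy $EM_{j+1}-EM_j\le D$, and $\operatorname{Var}M_j\le D^2$ by the Gaussian Poincaré inequality. Take the first $j$ with $EM_j\ge u+s/2$, or the last index if there is none. Then $EM_j\le u+3s/4$. If $W_u>s$, either $M_j>u+s$, or $j$ is not the last index and $M_j\le u$. In both cases $|M_j-EM_j|\ge s/4$, and (A.13) follows.

The variable $t=t^+-e$ has conditional density at most 1 given $x$. On $\mathcal A$, (A.7) and uniqueness of the minimizer give

$$t>0,\qquad\hat\delta=v^+-\Delta_{J(t)},\qquad r=W_t,\qquad\mathcal E_{J(t)}\le2t.$$

Let $Y=\max_j(4x^T\Delta_j-\mathcal E_j)$, let $\Delta(x)$ attain this maximum, and put $\mu=E_xY$. Then $\mu\le\Lambda(q^+)$, so $E^\circ\mu\le C\nu$ by (A.12).

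We remove two exceptional parts of $\mathcal A$.

- On $\mathcal A$ we have $Y\ge2t$, so $t>\mu$ forces $0<t\le Y-\mu$. This has conditional probability at most $E_x(Y-\mu)_+\le4D$.
- The variable $Y'=E_Z|x^T\Delta(Z)|$ has mean at most $D$. So $\{0<t\le\mu,\ Y'>\mu/2\}$ has conditional probability at most $2D$.

On the rest of $\mathcal A$, replace $Z$ by $-Z$ in the definition of $\Lambda(q)$ and take $\delta=v^+-\Delta(Z)$. By (A.7), $\min q\ge q^+(v^+)$, and so

$$\Lambda(q)\ge4\mu-2t-2Y'\ge\mu\ge t.$$

For constants $s_1<s_2$ and $K$, this remaining part of $\mathcal A$ is therefore covered by the four events below, each intersected with $\{|e|\le\eta_n\}$.

| Event | Bound on its $P^\circ$-probability, up to negligible terms |
|---|---|
| $0<r\le s_1\nu$ | $2EN(s_1)/n$ |
| $0<t\le\mu$ and $W_t>s_2\nu$ | $C\nu/s_2$ |
| $0<r\le s_2\nu$ and $\Lambda(q)>K\nu$ | $Ck(s_2)\nu/K$ |
| $0<t\le K\nu$ and $W_t>s_1\nu$ | $4K\,E^\circ D/s_1$ |

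The first bound follows from (A.8) and exchangeability. In the same way, the third probability is at most $2n^{-1}E[N(s_2);\Lambda(q)>K\nu]$, to which Step 4 and (A.12) apply. The second and fourth bounds follow by integrating (A.13) over $u$.

Choose $s_1$ small, $s_2$ large and then $K$ large, so that the first three bounds total at most $\kappa\nu/14$. By (A.10), $E^\circ D\ge c\nu$. Since $D\le C_0\nu$, we get $P^\circ(D\ge c'\nu)\ge c'$ for some $c'>0$.

By (A.8), a bound of this form also holds under $P$. Moreover, $q^+$ is independent of $e$ and equals $q$ when $e>\eta_n$. So, with probability bounded away from zero, $q$ has an interior local minimizer $\delta'$ with $c'\nu\le\|\delta'-\hat\delta\|\le C_0\nu$.

*Step 7: return to $Q$.* Choose $\delta'$ uniformly among such points. The law of $q$ is invariant under rotations that fix $\mathbf 1$. Hence both $\hat\delta$ and $\delta'$ are within $O_P(\sqrt{\log n/n})=o_P(\ell)$ of $\delta^*$ in the supremum norm. With probability tending to one, the corresponding coefficients lie in $(\lambda,a\lambda)$. There SCAD agrees, up to a constant, with the quadratic in $q$.

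Given the errors, the near covariates and $G$, a far $x_i$ is $N(\pm G/n',(1-1/n')I)$. Thus $|x_i^T\delta'|<\eta_n$ for all far $i$, off a negligible event. Together with (A.9), this shows that $Q(\beta_0+\delta)-q(\delta)$ is constant near each of the two points. Both therefore give local minimizers of $Q$.

Finally, $\|X\delta'\|_\infty\le\eta_n+C_0\nu\max_i\|x_i\|=o_P(1)$, because $p=o(n^{2/3})$. So both minimizers lie in $\mathcal B$. ∎

The last lemma concerns crossings of an empirical distribution function. The local Poisson approximation follows Nair, Shepp and Klass (1986), who studied the number of crossings. We need the mean positions of the first and last crossings to precision $o(1/m)$.

**Lemma 3.** *Let $G_m$ be the empirical distribution function of $m$ independent uniform variables. Fix $\kappa\in(0,1)$ and let $u^*\to1/2$. Let $L$ be continuous and strictly increasing, with $L(u)=u^*+\kappa(u-u^*)+o(1/m)$ uniformly on $[0,1]$. Put $u^-=\min\{u:G_m(u)\ge L(u)\}$ and $u^+=\sup\{u:G_m(u)\le L(u)\}$. Then*

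$$u^\pm-u^*=-\frac{G_m(u^*)-u^*}{1-\kappa}+o_{L^2}(m^{-1/2}),\qquad E(u^\pm-u^*)=\frac{\pm1+o(1)}{m\chi(1-\kappa)}.$$

**Proof.** By the reflection $u\mapsto1-u$, it suffices to treat $u^-$. Put $d=u^--u^*$ and $W=m\{G_m(u^-)-L(u^-)\}\in[0,1]$. Then

$$G_m(u^-)-u^-=-(1-\kappa)d+W/m+o(1/m).\tag{A.14}$$

By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $\sqrt m\,d$ has uniformly sub-Gaussian tails. Equicontinuity of the empirical process now gives the first assertion, and $mEd^2\to\{2(1-\kappa)\}^{-2}$.

Stop the martingale $\{G_m(u)-u\}/(1-u)$ at $\min(u^-,3/4)$, and expand the denominator about $1-u^*$. By (A.14),

$$(1-\kappa)(Ed+2Ed^2)=EW/m+o(1/m).\tag{A.15}$$

It remains to find the limit of $EW$. Put $r(u)=\lceil mL(u)\rceil$ and $w(u)=r(u)-mL(u)$. Since $u^-$ is an order statistic,

$$EW=\int w(u)k_m(u)\pi_m(u)\,du.$$

Here $k_m(u)$ is the density of $U_{(r(u))}$ at $u$, and $\pi_m(u)$ is the probability that $G_m<L$ on $[0,u)$, given $U_{(r(u))}=u$.

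Write $u=u^*+z/\sqrt m$. By tightness of $\sqrt m\,d$, it is enough to consider bounded $z$. The local limit theorem gives $k_m(u)/\sqrt m\to2\varphi(2(1-\kappa)z)$, where $\varphi$ is the standard normal density. This limit has integral $1/(1-\kappa)$.

Let $\Pi(t)$ count the observations in $(u-t/m,u)$. The event defining $\pi_m(u)$ is that $\kappa t-\Pi(t)<1-w(u)+o(1)$ for all $t$. Conditionally, $\Pi$ converges to a Poisson process of unit rate. By Chernoff's bound, the probability that $\Pi(t)\le\kappa t$ for some $t\ge t_0$ is at most $Ce^{-ct_0}$.

For the Poisson process, $\exp[\chi\{\kappa t-\Pi(t)\}]$ is a martingale that tends to zero and has no upward jumps. Hence $\sup_t\{\kappa t-\Pi(t)\}$ is exponential with rate $\chi$. It follows that

$$\pi_m(u)=1-e^{-\chi(1-w(u))}+o(1).$$

Finally, $mL(u)=mu^*+\kappa\sqrt m\,z+o(1)$, so $w(u)$ is asymptotically equidistributed on $(0,1)$. Therefore

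$$EW\to\frac1{1-\kappa}\int_0^1w\{1-e^{-\chi(1-w)}\}\,dw=\frac1{2(1-\kappa)}-\frac1\chi.$$

Substituting this in (A.15) completes the proof. ∎

**Proof of Theorem 3.** The objective separates over cells. In cell $j$, put $\theta=\sqrt p(\beta_j-\beta_{0j})$ and $u=F(\theta)$. Let $G_{mj}$ be the empirical distribution function of the $F(e_i)$ in that cell, and let $K_j=\sup_u|G_{mj}(u)-u|$. By the DKW inequality, $\max_jK_j\le\sqrt{\log n/m}$ with probability tending to one. Work on this event.

Put $w=m^{-1/2}\log n$ and $\theta^*=-bw/(\gamma-b)$. Note that $w^3=o(1/m)$. The right derivative of the cell objective, divided by $m$, is $\psi(\theta)+2\{G_{mj}(u)-u\}$, with $\psi$ nonrandom. On $[-\eta,\eta]$, $\psi$ increases at rate at least $2f(\eta)-b>0$, and $\psi(\theta^*)=O(w^3)$. So every stationary point in $[-\eta,\eta]$ is within $o(w)$ of $\theta^*$.

On the window $|\theta-\theta^*|\le w$, the coefficient lies in $(\lambda,a\lambda)$. There the derivative is $2m\{G_{mj}(u)-L(u)\}$, where, with $u^*=(1+\gamma\theta^*)/2$,

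$$L(u)=\tfrac12[1-b\{w-F^{-1}(u)\}]=u^*+\kappa(u-u^*)+O(w^3).$$

Extend $L$ continuously to $[0,1]$ with slope $\kappa$, and define $u_j^\pm$ as in Lemma 3. By (A.14) and its reflection, these points lie in the window. They are the extreme stationary points. Almost surely no $mL(F(e_i))$ is an integer, so the derivative jumps from strictly negative to strictly positive at both. They therefore give $\hat\beta^\pm$.

For the algorithm, let $A_j(\omega)$ minimize the cell loss plus $n\omega\beta_j^2/2$. The unpenalized estimate $A_j(0)$ is unique and positive, so $A_j$ is continuous and nonincreasing on $[0,\infty)$. The function $p_\lambda'(t)/t$ is also continuous and nonincreasing for $t>0$.

The update $t\mapsto A_j(p_\lambda'(t)/t)$ is therefore continuous, nondecreasing and at most $A_j(0)$. Its positive fixed points are the positive stationary points. Started at $A_j(0)$, the iterates decrease and stay at or above $\hat\beta_j^+$. They converge to a stationary point in $[\hat\beta_j^+,A_j(0)]$. On this interval $|\theta|\le\eta$, so the limit is $\hat\beta_j^+$. This proves (i).

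On the window, $\theta-\theta^*=2(u-u^*)/\gamma+o(1/m)$. Hence

$$T(\hat\beta^\pm)=2(1-\kappa)\frac{\sqrt n}p\sum_j(u_j^\pm-u^*)+o(\sqrt n/m).$$

The $u_j^\pm$ are defined for every sample and are i.i.d. over $j$. By Lemma 3, the first term has mean $\pm\{2/\chi+o(1)\}\sqrt n/m$, and $\sqrt n/m=p/\sqrt n$. Its centered part differs from

$$Z_n=-\frac2{\sqrt n}\sum_i[1\{F(e_i)\le u^*\}-u^*]$$

by a centered variable of variance $(n/p)\,o(1/m)=o(1)$. The central limit theorem gives (ii). ∎

**Proof of Theorem 4.** Use the notation and the event of the preceding proof. While $\beta_j>a\lambda$, the cell derivative is $2m\{G_{mj}(u)-L(u)\}$, where now

$$L(u)=\tfrac12[1-b_n\{m^{-1/2}-F^{-1}(u)\}_+].$$

For large $n$ this derivative is negative at $\theta=-5(K_j+m^{-1/2})$ and positive at $\theta=5(K_j+m^{-1/2})$. So each cell has a local minimizer between these points.

On $I=[\frac12-m^{-1/2},\frac12]$ we have $b_n\le L'\le2b_n$ and $L(u)-u=O(m^{-1/2})$. Consider the points $u_r\in I$ at which $mL(u_r)$ equals an integer $r$, omitting the first and last. There are at least $b_n\sqrt m/2$ of them, and they are at least $3/m$ apart. Let

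$$E_r=\{u_r-2/m<U_{(r)}<u_r-1/m,\quad u_r<U_{(r+1)}<u_r+1/m\},$$

where the $U_{(r)}$ are the ordered values of $F(e_i)$ in the cell. On $E_r$,

$$r-1<mL(U_{(r)})<r<mL(U_{(r+1)})<r+1,$$

so both order statistics are strict local minimizers.

Exactly $r$ observations fall below $u_r$ with probability at least $cm^{-1/2}$. Given this, the two spacing requirements hold with probability at least $c$. Thus $P(E_r)\ge cm^{-1/2}$.

Let $\Gamma_j\in[0,m^{-1/2}]$ be the distance between the extreme local minimizers of cell $j$ in $I$, and let it be zero if there are none. Then $\Gamma_j\ge m^{-1}\sum_r1_{E_r}$, so $E\Gamma_j\ge cb_n/m$. Also $\operatorname{Var}\Gamma_j\le m^{-1/2}E\Gamma_j$. The assumptions give $pb_n/\sqrt m\to\infty$. By Chebyshev's inequality, $\sum_j\Gamma_j\ge cb_np/m$ with probability tending to one.

In cells that have a local minimizer in $I$, let $\hat\beta'$ take the smallest and $\hat\beta''$ the largest. In the other cells, let both take the minimizer found in the first paragraph. Since $EK_j^2\le C/m$, both estimators satisfy

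$$\|\hat\beta-\beta_0\|^2=p^{-1}\sum_j\theta_j^2=O_P(p/n).$$

Finally, $F^{-1}$ has slope greater than one, so

$$\sqrt{n/p}\;\mathbf 1^T(\hat\beta''-\hat\beta')\ge\frac{\sqrt n}p\sum_j\Gamma_j\ge cb_n\frac p{\sqrt n}.\qquad∎$$
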